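# A Short Derivation of the Geodesic Update on Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enokida, Suzuki and Yamanishi obtained an explicit exponential map for the Poincaré ball by intersecting two circles. The standard shorter derivations transport geodesics from the hyperboloid or from the center of the ball. This paper gives a proof that needs neither an isometry nor any known geodesic. The exponential map follows from expanding one square and taking one logarithmic derivative, and the formula of Enokida et al. then follows by cancelling a common factor. The proof covers every dimension, point and tangent vector. It also shows that one square root in that formula must carry a sign, which we determine.

## 1 Introduction

### 1.1 Background

Poincaré embeddings [8] represent a graph by points of a hyperbolic space $\mathbb H^n$, which are learned from the gradients of a loss function. A *geodesic update* replaces a point $p$ by $\operatorname{Exp}_p(-v)$, where $v$ is the Riemannian gradient multiplied by a learning rate. The main theorem of Enokida, Suzuki and Yamanishi [2, Theorem 1] expresses this update in the coordinates of the ball. Their expression remains meaningful when $v$ vanishes or is parallel to $p$.

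Their proof starts from the classification of geodesics and the distance formula. It constructs the geodesic circle from the orthocenter of a triangle, computes an equidistance circle, solves a quadratic equation for the intersection, and removes the singularities of the solution. Our purpose is to reach the theorem directly from the metric.

### 1.2 Contribution of This Paper

**a) Derivation of the Exponential Map from One Identity.** We never compute the geodesic. We write down a candidate endpoint $q$ and a function $\delta$ that vanishes only at $q$. One identity, equation (6), shows that $q$ lies in the ball, that $\delta(p)=\|v\|$, and that the gradient of $\delta$ has unit length. Steepest descent of $\delta$ therefore takes $p$ to $q$ along the required geodesic.

**b) Recovery of the Update Formula for All Steps.** We deduce the formula of [2] for all $p$ and $v$. The printed statement needs two corrections.

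- The step length is printed as $g^\top H_p^{-1}g$. It should be the square root of this number, since the proof in [2] uses it as the distance travelled.
- The square root in the denominators must be taken with a negative sign for some long steps.

We determine exactly when the nonnegative root is correct, and give a counterexample outside that range.

### 1.3 Related Work

The closest earlier works are by Ganea, Bécigneul and Hofmann. In [3] they obtained the exponential map by transporting it from the hyperboloid, a model also advocated by Wilson and Leimeister [10]. In [4] they derived the now standard expression by Möbius addition from Ungar's description of geodesics [9]. These are the simplest derivations known to us, and Section 3.1 compares them with ours. Kim [5] develops the geometry of the planar disk from its line element without passing to another model.

Our Theorem 1 is a rearrangement of the formula in [4], in the classical style of writing Möbius maps through inversions [1]. We claim the derivation and the sign correction, not the closed form.

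The ingredients are also known. The function $\delta$ is the classical hyperbolic distance to $q$, although we do not assume this, and its gradient appears in a different form in [8, Eq. (4)]. The principle that a unit gradient field flows along geodesics is textbook material [6, 7]. We include its short proof.

## 2 Hyperbolic Space and its Exponential Map

### 2.1 Disk Model

Fix $n\ge1$ and $R>0$. We write $|\cdot|$ for the Euclidean norm and put $\phi(x):=R^2-|x|^2$ for $x\in\mathbb R^n$. The space $\mathbb H^n$ is the ball $D=\{x:\phi(x)>0\}$ with the metric
$$H_x:=\left(\frac{2R}{\phi(x)}\right)^2 I_n .$$
A tangent vector $w$ at $x$ has magnitude $\|w\|=2R|w|/\phi(x)$. The gradient of a function $f$ is $\operatorname{grad}f=H_x^{-1}\partial f$, where $\partial f$ is the vector of partial derivatives.

### 2.2 Geodesics and the Exponential Map

**Definition 1.** Let $\gamma_w$ solve the geodesic equation with $\gamma_w(0)=p$ and $\dot\gamma_w(0)=w$. Then $\operatorname{Exp}_p(w):=\gamma_w(1)$.

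Apart from the basic theory of ordinary differential equations, we use one fact, valid on every Riemannian manifold: *a smooth curve of constant speed that is shortest between its endpoints solves the geodesic equation* [6, Chapter 6]. In [2], geodesics are introduced as shortest curves.

### 2.3 Explicit Form of the Exponential Map

We first state the form that the proof produces.

**Theorem 1.** *Let $p\in D$, let $v\neq0$ be a tangent vector at $p$, and put $d:=\|v\|$. Then*
$$\operatorname{Exp}_p(-v)=p+\phi(p)\,\frac{y}{|y|^2},\qquad y:=p-R\coth\frac d2\;\frac{v}{|v|}. \tag{1}$$

Next we introduce the quantities of [2]. For any tangent vector $v$ at $p$, possibly zero, put
$$g:=H_pv,\qquad d:=\sqrt{g^\top H_p^{-1}g}=\|v\|,\qquad r:=|p|,\qquad F:=g\cdot p,\qquad c:=\cosh d-1,$$
$$h^2:=R^2-r^2,\qquad t:=\frac{h^2}{2R\sqrt{\cosh d+1}}\,\frac{\sinh d}{d},\qquad z^2:=2R^2+c(R^2+r^2)-2F^2t^2,$$
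$$\xi:=\frac{-Ft\,[z^2-2cr^2+2F^2t^2]-z^2\sqrt{z^2-cr^2+2F^2t^2}}{4r^2cF^2t^2-4F^4t^4+z^4},$$
$$\Delta:=1-4r^2c\,\xi^2+4F^2t^2\xi^2 .$$
The factor $\sinh d/d$ equals $1$ at $d=0$. It is the cardinal sine factor of [2]. We also abbreviate
$$a:=Ft,\qquad b:=R\sqrt{c+2},\qquad N:=b^2+cr^2-2ab,\qquad \sigma:=2N\xi^2-1 .$$

**Theorem 2** ([2, Theorem 1], with the sign of the root specified). *For every $p\in D$ and every tangent vector $v$ at $p$, the quantities above are well defined, $N>0$, and $\sigma$ is a square root of $\Delta$ with $\sigma>-1$. Moreover,*
$$\operatorname{Exp}_p(-v)-p=\left(h^2t\xi-\frac{2h^2Ft^2\xi^2}{1+\sigma}\right)g+\frac{2h^2c\,\xi^2}{1+\sigma}\,p, \tag{2}$$
*or equivalently,*
$$\operatorname{Exp}_p(-v)-p=\frac{h^2}{N}\,(c\,p-b\,t\,g). \tag{3}$$

**Remark 1.** Formula (3) keeps the features sought in [2]. It takes $O(n)$ operations, does not normalize $g$, and applies when $p$ and $g$ are linearly dependent. It also involves no choice of sign.

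Both theorems are proved in Appendix A.

## 3 Theoretical Analysis

### 3.1 Comparison with Earlier Derivations

The table lists what each derivation must establish, starting from the metric, to obtain a closed form.

| Derivation | Required steps |
|---|---|
| Two circles [2] | Classify the geodesics, prove the distance formula, compute both circles, and intersect them. |
| Hyperboloid [3] | Construct the Lorentzian model, find its geodesics, prove that the projection to the ball is an isometry, lift $p$ and $v$, and project the endpoint. |
| Möbius addition [4, 9] | Find the geodesics through the origin, prove that Möbius translations preserve the ball and the metric, and match the initial velocity. |
| This paper | Expand the square (6), take the derivative (8), and observe that descent along a unit gradient is shortest. |

Our last step is the usual argument that diameters are shortest, which the Möbius route needs for its first step. Identity (6) lets us run that argument at an arbitrary endpoint, so nothing remains to be transported.

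The earlier routes become short if their geometric input is quoted. With the same allowance, ours reduces to one differentiation. Indeed, suppose we quote the distance formula and the fact that the distance to $q=\operatorname{Exp}_p(-v)$ has gradient $v/d$ at $p$. Then (8) at $x=p$, solved for $q$, is (1).

The algebra in Appendix A.2 only converts a closed form into the particular expression of [2]. The hyperboloid and Möbius routes would need such a conversion as well.

### 3.2 "Sign" Problem of the Square Root

In [2], formula (2) is printed with $\sqrt\Delta$ in place of $\sigma$. The proof there writes the geodesic circle as a graph over its tangent line at $p$. That graph covers only half of the circle, and a long step can leave it.

**Proposition 1.** *Formula (2) holds with the nonnegative root $\sqrt\Delta$ in place of $\sigma$ if and only if*
$$(b-a)^2\ge cr^2-a^2. \tag{4}$$
*Condition (4) holds whenever $\cosh d\le3$, or $r\le R/\sqrt2$, or $p$ and $g$ are linearly dependent.*

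The proof is in Appendix B. In particular, the sign does not affect steps of length at most $1.76$.

**Example 1.** Take $R=1$, $p=(\frac23,\frac23)$ and $v=(\frac{\log13}{18},0)$, so that $d=\log13$. Then
$$c=\tfrac{72}{13},\quad a^2=\tfrac{32}{13},\quad b^2=\tfrac{98}{13},\quad ab=\tfrac{56}{13},\quad N=\tfrac{50}{13},\quad \sigma=-\tfrac7{25}.$$
The true displacement is $(-\frac2{25},\frac8{75})$, whereas the nonnegative root gives $(-\frac2{25},\frac3{50})$.

## 4 Conclusion

We have derived the exponential map of the Poincaré ball from its metric by following the gradient of one explicit function. This proves the update formula of [2] for all tangent vectors, with the correct sign of the square root, and reduces it to the single quotient (3).

## A Appendix: Derivation of the Update

### A.1 Exponential Map

*Proof of Theorem 1.* Since $|p|<R<R\coth(d/2)$, we have $y\ne0$. Let $q:=p+\phi(p)\,y/|y|^2$. For $x\in D\setminus\{q\}$, define
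$$A(x):=x+\phi(x)\frac{x-q}{|x-q|^2},\qquad\text{so that}\qquad A(p)=p-y=R\coth\frac d2\;\frac v{|v|}. \tag{5}$$
Expanding the square and using $2x\cdot(x-q)+\phi(x)=|x-q|^2+\phi(q)$, we get
$$|A(x)|^2=R^2+\frac{\phi(x)\phi(q)}{|x-q|^2}. \tag{6}$$
As $|A(p)|>R$, this gives $\phi(q)>0$, that is, $q\in D$. We may therefore define a continuous function $\delta\colon D\to[0,\infty)$, smooth away from $q$, by
$$\sinh^2\frac{\delta(x)}2=\frac{R^2|x-q|^2}{\phi(x)\phi(q)}. \tag{7}$$
Now (6) reads $|A|=R\coth(\delta/2)$, so $\delta(p)=d$ by (5). The logarithmic derivative of (7) is
$$\coth\frac\delta2\;\partial\delta=\frac{2(x-q)}{|x-q|^2}+\frac{2x}{\phi(x)}=\frac{2A(x)}{\phi(x)}. \tag{8}$$
Hence $\operatorname{grad}\delta=\frac{\phi}{2R}\frac{A}{|A|}$. This field has magnitude $1$, and by (5) it equals $v/d$ at $p$.

Let $\gamma$ solve $\dot\gamma=-\operatorname{grad}\delta$ with $\gamma(0)=p$. It has unit speed, and $\delta(\gamma(\tau))=d-\tau$. By (7), the sets $\{\varepsilon\le\delta\le d\}$ with $\varepsilon>0$ are compact in $D\setminus\{q\}$, so $\gamma$ exists on $[0,d)$. Again by (7), $\gamma(\tau)\to q$ as $\tau\to d$.

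Since $\|\operatorname{grad}\delta\|=1$, every curve from $p$ to $\gamma(\tau)$ has length at least the drop in $\delta$, which is $\tau$. (A curve through $q$ already has length at least $d$ when it first reaches $q$.) Thus $\gamma$ is shortest on each $[0,\tau]$, so it is the geodesic with initial velocity $-v/d$. Its position and velocity stay in a compact subset of $D\times\mathbb R^n$, so it extends as a geodesic to $\tau=d$. Therefore $\operatorname{Exp}_p(-v)=\gamma(d)=q$. ∎

### A.2 Conversion to the Update Formula

*Proof of Theorem 2.* From $|g|=2Rd/h^2$ and $\sinh d=\sqrt{c(c+2)}$ we get $t|g|=\sqrt c$. Hence $a^2\le cr^2<b^2$. With $K:=b^2+cr^2$, it follows that
$$K\pm2ab\ge(b\pm a)^2>0 .$$
In particular, $N=K-2ab>0$.

If $v=0$, both sides of (3) vanish. Otherwise $R\coth(d/2)=b/\sqrt c$ and $v/|v|=tg/\sqrt c$. Thus $cy=cp-btg$ and $c|y|^2=N$, which turns (1) into (3).

Since $z^2=K-2a^2$, the radicand in $\xi$ equals $b^2$, and
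$$\xi=\frac{-a(2b^2-K)-b(K-2a^2)}{4a^2(K-b^2)-4a^4+(K-2a^2)^2}=\frac{(a-b)(K+2ab)}{(K-2ab)(K+2ab)}=\frac{a-b}{N}\neq0. \tag{9}$$
So $\xi$ is well defined and $1+\sigma=2N\xi^2>0$. Since $cr^2-a^2=N-(a-b)^2=N-N^2\xi^2$, we have
$$\Delta=1-4(cr^2-a^2)\xi^2=1-4N\xi^2+4N^2\xi^4=\sigma^2 .$$
Finally, $2\xi^2/(1+\sigma)=1/N$. The right-hand side of (2) is therefore
$$h^2t\,\frac{(a-b)-a}{N}\,g+\frac{h^2c}{N}\,p,$$
which is the right-hand side of (3). ∎

## B Appendix: Proof of the Sign Criterion

*Proof of Proposition 1.* By (9),
$$N\sigma=2(b-a)^2-N=(b-a)^2+a^2-cr^2 .$$
Thus (4) says that $\sigma\ge0$, in which case $\sqrt\Delta=\sigma$. If $\sigma<0$, replacing $\sigma$ by $\sqrt\Delta=-\sigma$ changes the right-hand side of (2) by
$$2h^2\xi^2\left(\frac1{1-\sigma}-\frac1{1+\sigma}\right)(cp-atg).$$
The scalar factor is nonzero. So is the vector, because $(cp-atg)\cdot p=cr^2-a^2>(b-a)^2$. This proves the equivalence.

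If $p$ and $g$ are linearly dependent, then $a^2=cr^2$ and (4) holds. In general $(b-a)^2+a^2\ge b^2/2$, so
$$N\sigma\ge R^2+c\left(\frac{R^2}{2}-r^2\right).$$
The right-hand side is nonnegative if $r\le R/\sqrt2$. Since $r<R$, it is also nonnegative if $c\le2$, that is, if $\cosh d\le3$. ∎
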